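# How many extra rows and columns does blind CUR error estimation need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A blind estimator assesses a CUR approximation by reading a small additional part of the matrix. We determine, up to constants, how much must be read to estimate the squared Frobenius error of a rank-$r$ approximation of a real $m\times n$ matrix, to relative accuracy $\varepsilon\le1/10$ with probability $2/3$. We assume that the row skeleton is dominant, and that the column leverage scores and the squared column norms of the SVD residual are at most $\mu$ times their averages. We take $\mu\ge100$ and $m,n\ge100r$. With extra columns alone, $\Theta(\min\{n,\mu mr/\varepsilon^2\})$ columns are necessary and sufficient, and the uniform estimator of Lazzarino, Pearce and Pritchard is optimal. The lower bound holds even for maximum-volume skeletons whose error is within a factor two of the best possible. Reading $\rho$ extra rows divides the second term by $\rho+1$ while $\rho$ is at most a small multiple of $r$. Once $\rho$ exceeds a large multiple of $r$, the number of columns drops to $O(\mu(r\log(1/\varepsilon)+\varepsilon^{-2}))$. This is optimal unless a constant fraction of the rows or columns is read. We also determine the optimal number of individual entries.

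## 1 Introduction

The CUR decomposition approximates a matrix from a few of its rows and columns. It can therefore be used when every entry has to be measured, as in spectro-microscopy. In the same setting its accuracy is hard to check, because the usual randomized certificates [15, 16] multiply the matrix by dense vectors.

Lazzarino, Pearce and Pritchard [14] proposed to sample extra columns of the residual and rescale their squared norms. They showed that this *blind* estimator is unbiased for the squared error. They also showed that every column-sampling method needs linearly many columns when the error can sit in one isolated entry, an obstruction that appears in [10] as well. They regard such inputs as unrealistic, and ask how the number of extra columns should scale with the number of rows and with the rank. In their experiments it hardly depends on either.

We answer this question in the worst case over matrices with incoherent columns and dominant row skeletons. Both notions are defined in Section 2, where we also state mild restrictions on the parameters. Incoherence excludes an isolated entry that carries the SVD residual, and dominance is what maximum-volume row selection guarantees. Nevertheless, the number of extra columns must grow like the *product* of the number of rows and the rank, until it is comparable to the total number of columns. Uniform sampling attains this rate, so no adaptive choice of columns improves its worst-case cost by more than a constant factor.

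The cause is that CUR extrapolates each column from $r$ of its entries. A small discrepancy in those entries can be amplified over the whole column. Such an error is hard to locate by sampling columns, but extra rows can reveal it. We show that $O(r)$ extra rows remove the dependence on the number of rows, and we prove a matching lower bound on the number of columns that are still needed.

Incoherence is a standard hypothesis for *constructing* skeleton approximations by uniform sampling [7]. Sampling probabilities have been learned from a first look at the matrix by Krishnamurthy and Singh [13], for columns without large entries, and by Chen et al. [6], for matrices of exactly low rank. We borrow this idea, but our residual satisfies neither hypothesis. The closest tight estimation bound that we know is due to Bhattacharjee et al. [1]: the Frobenius norm of a positive semidefinite matrix costs $\Theta(\min\{n^2,n/\varepsilon^2\})$ entries. A CUR residual is in general neither square nor semidefinite. We know of no earlier matching bounds for blind estimation under incoherence.

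## 2 Preliminaries

We first fix notation and describe the inputs that we consider.

### 2.1 Notation

All matrices are real. We write $\|\cdot\|$ for the Euclidean or spectral norm, and $e_j$ for the canonical basis vectors. The orthogonal projector onto a subspace $\mathcal Z$ is $P_{\mathcal Z}$, and the one onto the range of a matrix $X$ is $P_X$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. Throughout,

$$
r\ge1,\qquad m,n\ge100r,\qquad \mu\ge100,\qquad 0<\varepsilon\le1/10, \tag{1}
$$

and we set
$$Q=\mu\left(r\ln(1/\varepsilon)+\varepsilon^{-2}\right).$$

### 2.2 The Singular Value Decomposition

Let $A_r=U\Sigma V^\top$ be a rank-$r$ truncated SVD of $A\in\mathbb R^{m\times n}$, and let $T=A-A_r=A(I-VV^\top)$. We call $A$ *$\mu$-incoherent* if, for some such SVD and every $j$,

$$
\|V^\top e_j\|^2\le\frac{\mu r}{n},\qquad \|Te_j\|^2\le\frac{\mu}{n}\|T\|_F^2. \tag{2}
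$$

The numbers $\|V^\top e_j\|^2$ are the column leverage scores. No condition is placed on the rows.

### 2.3 The CUR Decomposition

Let $\mathcal I,\mathcal J$ be index sets of size $r$ with $A(\mathcal I,\mathcal J)$ invertible. Put

$$
C=A(:,\mathcal J),\qquad R=A(\mathcal I,:),\qquad W=CA(\mathcal I,\mathcal J)^{-1},\qquad A_{\rm CUR}=WR .
$$

The row skeleton is *dominant* if all entries of $W$ have modulus at most one [11]. By Cramer's rule, this holds if $\mathcal I$ maximizes the volume $|\det A(\mathcal I,\mathcal J)|$ for the given $\mathcal J$. An instance $(A,\mathcal I,\mathcal J)$ is *admissible* if $A$ is $\mu$-incoherent and the row skeleton is dominant.

We write
$$E=A-A_{\rm CUR},\qquad \tau=\|E\|_F,\qquad \tau_j=\|Ee_j\|.$$
The Eckart–Young theorem gives $\|T\|_F\le\tau$.

### 2.4 Sampled Least Squares

We use the following result of Chen and Price.

**Lemma 1** ([4, Theorem 1.1]). *There is an absolute constant $c_0\ge1$ with the following property. Given only a $d$-dimensional subspace $\mathcal Z\subseteq\mathbb R^m$, one can draw a random diagonal matrix $D$ with at most $c_0d$ nonzero entries such that, for every fixed $y\in\mathbb R^m$, the fit $\hat y=\arg\min_{z\in\mathcal Z}\|D(z-y)\|$ satisfies*
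$$\mathbb E\|y-\hat y\|^2\le2\|(I-P_{\mathcal Z})y\|^2 .$$

## 3 Blind error estimators

A blind estimator is given the parameters in (1), together with $\mathcal I,\mathcal J,C,R$. It then reads further parts of $A$, or equivalently of $E$. It may be randomized and adaptive, and its budget must be respected on every run. It is *$\varepsilon$-accurate* if, on every admissible instance, its output $\hat\tau^2$ satisfies
$$\mathbb P\left[\,|\hat\tau^2-\tau^2|\le\varepsilon\tau^2\right]\ge2/3 .$$

The uniform estimator of [14] draws $q$ columns outside $\mathcal J$ without replacement and returns $\frac{n-r}{q}\sum\tau_j^2$, summed over the sample. It is unbiased, and the variance formula in [14] gives

$$
\operatorname{Var}(\hat\tau^2)\le\frac nq\sum_j\tau_j^4. \tag{3}
$$

Let $q^*(\rho)$ be the smallest number of extra columns used by an $\varepsilon$-accurate estimator that may also read $\rho$ extra rows. Our main result shows that $q^*$ changes form when $\rho$ is of order $r$.

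**Theorem 1.** *There are absolute constants $c_1,c_2>0$ such that, under (1),*

$$
q^*(\rho)\asymp
\begin{cases}
\min\left\{n,\ \dfrac{\mu mr}{(\rho+1)\varepsilon^2}\right\}, & 0\le\rho\le c_1r,\\[3mm]
\min\left\{n,\ \mu\left(r\ln\dfrac1\varepsilon+\dfrac1{\varepsilon^2}\right)\right\}, & c_2r\le\rho\le c_1m .
\end{cases}
$$

*For $\rho=0$, the uniform estimator of [14] attains the bound.*

An estimator could also read single entries in any pattern. The same arguments determine this cost for every shape of matrix allowed by (1).

**Theorem 2.** *Under (1), the smallest number of extra entries used by an $\varepsilon$-accurate estimator is, up to absolute constants,*
$$r\min\{n,\mu m/\varepsilon^2\}+m\min\{n,Q\}.$$

For square matrices and fixed $\mu$ and $\varepsilon$, checking the approximation thus takes $\Theta(nr)$ new entries. This is the order of the number of entries in $C$ and $R$.

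We prove the upper bounds in Section 4 and the lower bounds in Section 5.

## 4 Blind error estimator with extra rows

We keep the column-sampling estimator, in its with-replacement form [12], and use the extra rows only to learn the sampling probabilities.

> **Algorithm 1.** *Input:* a subspace $\mathcal Z\subseteq\mathbb R^m$ of dimension $d$, and an integer $q$.
>
> 1. Draw five independent matrices $D$ from Lemma 1. Read the corresponding rows of $E$, at most $5c_0d$ in total.
> 2. For every $j$, compute the five fits of $Ee_j$ in $\mathcal Z$. Let $\tilde\tau_j$ be the median of their norms.
> 3. Let $\Gamma=\sum_j\tilde\tau_j^2$ and $p_j=\frac1{2n}+\frac{\tilde\tau_j^2}{2\Gamma}$. If $\Gamma=0$, let $p_j=1/n$.
> 4. Draw $j_1,\dots,j_q$ independently from $p$, read these columns, and return $\hat\tau^2=\frac1q\sum_{i}\tau_{j_i}^2/p_{j_i}$.

**Choice of the subspace.** With few extra rows, we take $\mathcal Z$ to be spanned by the $d$ leading left singular vectors of $W$. With $10c_0r$ extra rows, we first read
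$$k=\lceil32\mu r\ln(1/\varepsilon)\rceil$$
independent uniform columns of $N=(I-P_C)A=(I-P_C)E$ and collect them in a matrix $N_S$. We then take

$$
\mathcal Z=\operatorname{range}(C)+\operatorname{span}\{r\text{ leading left singular vectors of }N_S\}. \tag{4}
$$

### 4.1 Analysis

The variance is controlled by the part of the residual outside $\mathcal Z$, through
$$\omega(\mathcal Z)=n\sum_j\|(I-P_{\mathcal Z})Ee_j\|^4 .$$

**Lemma 2.** *For fixed $\mathcal Z$, Algorithm 1 is unbiased for $\tau^2$, and $\operatorname{Var}(\hat\tau^2)\lesssim(\tau^4+\omega(\mathcal Z))/q$.*

*Proof.* Given $p$, the output has mean $\tau^2$ and variance at most $q^{-1}\sum_j\tau_j^4/p_j$. It remains to bound the expectation of this sum.

Put $\eta_j=\|(I-P_{\mathcal Z})Ee_j\|$ and $\delta_j=|\tilde\tau_j-\tau_j|$. If $\delta_j^2>2\eta_j^2v$, then at least three of the five fits have squared error above $2\eta_j^2v$. By Lemma 1 and Markov's inequality, this has probability at most $10/v^3$. Hence
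$$\mathbb E\delta_j^4\le4\eta_j^4\left(\int_0^22v\,dv+\int_2^\infty\frac{20}{v^2}\,dv\right)=56\eta_j^4 .$$
We have $\tau_j^4\le8\tilde\tau_j^4+8\delta_j^4$. Also $\Gamma\le2\tau^2+2\sum_j\delta_j^2$, so $\Gamma^2\le8\tau^4+8n\sum_j\delta_j^4$. Therefore
$$\sum_j\frac{\tau_j^4}{p_j}\le16\Gamma^2+16n\sum_j\delta_j^4\le128\tau^4+144n\sum_j\delta_j^4 .$$
Taking expectations proves the claim. ∎

We begin with the first choice of subspace.

**Theorem 3.** *For $0\le\rho\le r$, there is an $\varepsilon$-accurate estimator that reads at most $\rho$ extra rows and $O(\mu mr/((\rho+1)\varepsilon^2))$ extra columns. The uniform estimator of [14] is $\varepsilon$-accurate with $\min\{n-r,\lceil27\mu mr/\varepsilon^2\rceil\}$ columns. Alternatively, $\lceil27\mu mr/\varepsilon^2\rceil$ uniformly sampled entries suffice.*

*Proof.* Let $S$ consist of the columns of $I_m$ indexed by $\mathcal I$. Since $E=(I-WS^\top)A$,

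$$
Ee_j=EVV^\top e_j+Te_j-WS^\top Te_j. \tag{5}
$$

Let $\mathcal Z$ be spanned by the $d=\lfloor\rho/(5c_0)\rfloor$ leading left singular vectors of $W$. Dominance gives $\|W\|_F^2\le mr$, so $\|(I-P_{\mathcal Z})W\|^2\le mr/(d+1)$. By (2) and (5),
$$\|(I-P_{\mathcal Z})Ee_j\|\le\tau\sqrt{\frac\mu n}\left(\sqrt r+1+\sqrt{\frac{mr}{d+1}}\right)\le3\tau\sqrt{\frac{\mu mr}{(d+1)n}} .$$
The squares of the left-hand sides sum to at most $\tau^2$. Thus $\omega(\mathcal Z)\le9\mu mr\tau^4/(d+1)$. Lemma 2 and Chebyshev's inequality give the first claim. Taking $d=0$ and using (3) gives the second.

The rows of $W$ have norm at most $\sqrt r$, so (5) also gives $E_{ij}^2\le9\mu r\tau^2/n$. For a uniform entry, $mnE_{ij}^2$ therefore has mean $\tau^2$ and second moment at most $9\mu mr\tau^4$. Averaging independent copies gives the last claim. ∎

For the second choice of subspace, we follow a squared Frobenius norm along a regularized Cholesky iteration. The argument is modeled on analyses of randomly pivoted Cholesky [5, 18], although our pivots are uniform.

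**Lemma 3.** *If $A$ is $\mu$-incoherent, then with probability at least $9/10$ the subspace (4) satisfies $\omega(\mathcal Z)\lesssim\mu(1+r\varepsilon^2)\tau^4$.*

*Proof.* We may assume $\tau>0$. Let $\nu=k\tau^2/(nr)$, let $x_1,\dots,x_k$ be the columns of $N_S$, and define
$$\Omega_t=\Big(I+\nu^{-1}\sum_{i\le t}x_ix_i^\top\Big)^{-1},\qquad G_t=N^\top\Omega_tN,\qquad \phi_t=\|G_t\|_F^2 .$$
These quantities are used only in the analysis. Note that $\operatorname{tr}G_t\le\tau^2$ and $\phi_0\le\tau^4$.

*The diagonal of $G_t$.* Write $G=G_t$, $H=V^\top GV$ and $v_j=V^\top e_j$. Apply the contraction $\Omega_t^{1/2}(I-P_C)$ to $Ae_j=AVv_j+Te_j$. This gives $\sqrt{G_{jj}}\le(v_j^\top Hv_j)^{1/2}+\|Te_j\|$, so
$$G_{jj}^2\le8\|v_j\|^2\|Hv_j\|^2+8\|Te_j\|^4 .$$
Since $\sum_j\|Hv_j\|^2=\|H\|_F^2\le\phi_t$, condition (2) yields

$$
n\sum_jG_{jj}^2\le8\mu(r\phi_t+\tau^4). \tag{6}
$$

*One step.* Suppose that column $j$ is drawn next. The Sherman–Morrison formula gives $G_{t+1}=G-ww^\top$ with $w=Ge_j/\sqrt{\nu+G_{jj}}$. As $G_{t+1}\succeq0$,
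$$\phi_t-\phi_{t+1}=w^\top(G+G_{t+1})w\ge\frac{(G^3)_{jj}}{\nu+G_{jj}}\ge\frac{((G^2)_{jj})^2}{G_{jj}(\nu+G_{jj})}.$$
The last step is the Cauchy–Schwarz inequality, and the quotient is read as zero if $G_{jj}=0$. Average over $j$ and apply Cauchy–Schwarz again, with $\sum_j(G^2)_{jj}=\phi_t$. By (6), $n\sum_jG_{jj}(\nu+G_{jj})\le\alpha\phi_t+\zeta$, where
$$\alpha=8\mu r,\qquad \zeta=(8\mu+k/r)\tau^4\le2k\tau^4/r .$$
Hence
$$\mathbb E[\phi_t-\phi_{t+1}\mid x_1,\dots,x_t]\ge\frac{\phi_t^2}{\alpha\phi_t+\zeta}.$$

*The recursion.* The right-hand side is convex in $\phi_t$. So $\psi_t=\mathbb E\phi_t$ satisfies $\psi_{t+1}\le\psi_t-\psi_t^2/(\alpha\psi_t+\zeta)$. Suppose $\psi_k>0$. The function $\Phi(x)=\alpha\ln x-\zeta/x$ is concave with derivative $(\alpha x+\zeta)/x^2$, so $\Phi(\psi_{t+1})\le\Phi(\psi_t)-1$. Summing gives
$$k\le\alpha\ln(\tau^4/\psi_k)+\zeta/\psi_k .$$
One of the two terms is at least $k/2$. Hence

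$$
\psi_k\le\max\{\tau^4e^{-k/(2\alpha)},\,2\zeta/k\}\le(\varepsilon^2+4/r)\tau^4, \tag{7}
$$

and this also holds if $\psi_k=0$.

*Truncation.* Let $P'$ project onto the $r$ leading left singular vectors of $N_S$, and put $\kappa=1+\|N_S\|_F^2/(r\nu)$. Since $\sigma_{r+1}(N_S)^2\le\|N_S\|_F^2/r$, we have $I-P'\preceq\kappa\Omega_k$. The subspace $\mathcal Z$ contains the ranges of $C$ and $P'$, so
$$\|(I-P_{\mathcal Z})Ee_j\|^2\le\|(I-P')Ne_j\|^2\le\kappa(G_k)_{jj}.$$
Thus $\omega(\mathcal Z)\le\kappa^2\,n\sum_j(G_k)_{jj}^2$. The choice of $\nu$ gives $\mathbb E\kappa\le2$. By (6) and (7), $n\sum_j(G_k)_{jj}^2$ has mean at most $8\mu(r\varepsilon^2+5)\tau^4$. With probability at least $9/10$, neither variable exceeds twenty times its mean. ∎

**Theorem 4.** *There is an $\varepsilon$-accurate estimator, unbiased for $\tau^2$, that reads at most $10c_0r$ extra rows and $O(Q)$ extra columns.*

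*Proof.* Run Algorithm 1 with the subspace (4), whose dimension is at most $2r$. Let $q$ be a sufficiently large multiple of $\mu(r+\varepsilon^{-2})$. On the event of Lemma 3, Lemma 2 and Chebyshev's inequality bound the failure probability by $1/10$. The number of columns is $k+q=O(Q)$. ∎

Dominance was not used in Theorem 4. For $\mu$-incoherent $A$, the same proof estimates $\|A-B\|_F^2$ for any given matrix $B$ of rank at most $r$, with the range of $B$ in place of that of $C$.

## 5 Worst-case analysis

We now show that these upper bounds cannot be improved. We prove lower bounds for two search problems on an array $\Xi\in\{0,1,2\}^{g\times L}$, and then embed the arrays in admissible instances. Let $|\Xi|$ denote the sum of the cells, and set
$$\theta=10^{-4},\qquad s_\varepsilon=\max\{1,\lfloor(34\varepsilon)^{-2}\rfloor\}\asymp\varepsilon^{-2}.$$
By Yao's principle, it suffices to consider deterministic algorithms on random arrays.

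### 5.1 Two search problems

The first problem hides the terms of a sum. It is a variant of the sampling bound of [2], which is used in a similar way in [1]. Let $L=sz$, and split the columns of $\Xi$ into $s$ zones of $z$ columns each. Call $\Xi$ *zoned* if every zone contains exactly one nonzero cell.

**Lemma 4.** *Let $s\le s_\varepsilon$. An algorithm that estimates $|\Xi|$ within $3\varepsilon s$ with probability $2/3$ on every zoned array needs more than $\theta gL$ cell queries.*

*Proof.* Choose the positions and values of the nonzero cells independently and uniformly, and allow $\theta gL$ queries. At most $s/100$ zones receive more than $gz/100$ queries.

Fix a zone and condition on the others. Until its nonzero cell is found, the queries in this zone follow a fixed sequence. The first $\lfloor gz/100\rfloor$ of them therefore find the cell with probability at most $1/100$. Altogether, the expected number of cells found is at most $s/50$. With probability at least $24/25$, at least $s/2$ remain hidden.

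Condition on a transcript with $h\ge s/2$ hidden cells. Then $|\Xi|$ is a known number plus a $\operatorname{Bin}(h,1/2)$ variable. If $6\varepsilon s<1$, an interval of length $6\varepsilon s$ contains at most one integer, so it contains $|\Xi|$ with probability at most $1/2$. Otherwise $s>1$, and the interval contains at most $12\varepsilon s$ integers, each of probability at most $h^{-1/2}$. Their total probability is at most $17\varepsilon\sqrt s\le1/2$. The algorithm thus succeeds with probability at most $1/2+1/25<2/3$. ∎

The second problem is of coupon-collector type; see [17] for another such bound against adaptive matrix queries. A *needle* consists of $u$ cells in one row that carry a common value in $\{1,2\}$.

**Lemma 5.** *Let $s=2^{u-1}$ and $g,L\ge16(su)^2$. Consider the arrays that consist of $s$ needles, in distinct rows and on $su$ distinct columns. An algorithm that finds $|\Xi|$ exactly with probability $2/3$ on each of them needs more than $\theta gL$ cell queries.*

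*Proof.* Draw $s$ independent needles, each with a uniform row, $u$ independent uniform columns and a uniform value. A row or column is repeated with probability at most $s^2/(2g)+(su)^2/(2L)\le1/16$. A correct algorithm therefore finds the sum of the $s$ values with probability at least $\frac23\cdot\frac{15}{16}=\frac58$.

Allow $\theta gL$ queries, and let each query reveal every needle through its cell completely. Let $\Lambda_t$ be the probability that a fresh needle avoids the first $t$ queried cells. If these make up a fraction $\theta_i$ of row $i$, Jensen's inequality gives
$$\Lambda_t=\frac1g\sum_i(1-\theta_i)^u\ge(1-\theta)^u>\lambda:=0.99^u .$$
Let $h_t$ be the number of needles still hidden. Given the transcript, they are independent, and each is distributed as a fresh needle conditioned on avoiding the queried cells. Each survives the next query with probability $\Lambda_{t+1}/\Lambda_t$. Hence $(1-\lambda/\Lambda_t)^{h_t}$ is a nonnegative martingale.

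This martingale equals one when $h_t=0$. So all needles are found with probability at most
$$(1-\lambda)^s\le\min\{u/100,\ \exp(-1.98^u/2)\}\le1/20 .$$
A hidden needle has a uniform value given the transcript. The algorithm thus succeeds with probability at most $1/2+1/20<5/8$. ∎

**From arrays to matrices.** In each family below, $\mathcal I,\mathcal J,C,R$ do not depend on $\Xi$. An entry of $A$ depends on at most one cell of $\Xi$, a row of $A$ on at most one row of $\Xi$, and a column of $A$ on at most one column of $\Xi$. So $\rho$ rows and $q$ columns can be simulated by $\rho L+qg$ cell queries. Whenever an estimator solves one of the two search problems, it follows that

$$
\text{it needs more than }\theta gL\text{ entries, and more than }\theta L/2\text{ columns if }\rho\le\theta g/2. \tag{8}
$$

### 5.2 Few extra rows

Let $r'$ be the largest power of two not exceeding $r$.

**Theorem 5.** *For each integer $1\le g\le r'$, there is a finite family of admissible instances on which every $\varepsilon$-accurate estimator obeys (8), with*
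$$L\gtrsim\min\{n,\ \mu mr/(g\varepsilon^2)\}.$$
*In this family $A^\top$ is also $\mu$-incoherent, and $\tau\le2\|A-A_r\|_F$. For $g=1$, $A(\mathcal I,\mathcal J)$ is the unique $r\times r$ submatrix of maximum volume.*

*Proof.* *The rank-$r$ part.* Let $h_1,\dots,h_g\in\mathbb R^r$ be distinct rows of a Hadamard matrix of order $r'$, padded with zeros. Let $h_{g+1},\dots,h_r$ be an orthonormal basis of their orthogonal complement. Put $\ell=2\lfloor m/(6g)\rfloor$ and $a=2\lfloor m/(6r)\rfloor$. Let $b$ be the largest even integer with $r(b+1)\le n$, and put $K=rb$. By (1),
$$g\ell,\ ra\in[0.3m,\ m/3],\qquad K\ge n/2 .$$

Form $X\in\mathbb R^{m\times r}$ by stacking:

- the identity $I_r$;
- for each $c\le g$, a *group* of $\ell$ copies of $h_c^\top/2$;
- for each $c>g$, $a$ copies of $h_c^\top/2$;
- zero rows.

Form $Y\in\mathbb R^{n\times r}$ by stacking $I_r$, then $b$ copies of $I_r/2$, then zero rows. Let $f_c$ be the indicator vector of group $c$, and let $S$ consist of the first $r$ columns of $I_m$. Orthogonality of the $h_c$ gives

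$$
f_c=\frac2{r'}(X-S)h_c,\qquad c\le g. \tag{9}
$$

So $f_c$ has squared norm $\ell$, but its squared distance from the range of $X$ is at most $4/r'$.

Let $x\in\mathbb R^m$ alternate between $1$ and $-1$ within each of the $g$ groups and vanish elsewhere. Let $y\in\mathbb R^n$ equal $(-1)^i$ on the $i$th copy of $I_r/2$ and vanish elsewhere. Then
$$X^\top x=0,\qquad f_c^\top x=0,\qquad Y^\top y=0,\qquad \|x\|^2=g\ell,\qquad \|y\|^2=K .$$

*The family.* Set
$$z=\lfloor\min\{K,\mu r\ell/1200\}\rfloor\ge1,\qquad s=\min\{s_\varepsilon,\lfloor K/z\rfloor\},\qquad L=sz .$$
Then $L\le K$ and $L\gtrsim\min\{n,\mu mr/(g\varepsilon^2)\}$. Fix $L$ disjoint sets of $w=\lfloor K/L\rfloor\ge K/(2L)$ indices in the support of $y$. For a zoned array $\Xi$, let $d_c\in\mathbb R^n$ equal $\sqrt{\Xi_{ci}}$ on the $i$th set and vanish outside these sets. With $\beta^2=gK/(ws)\le2gz$ and a small $\gamma>0$, define
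$$F=xy^\top+\beta\sum_{c\le g}f_cd_c^\top,\qquad A=XY^\top+\gamma F,\qquad \mathcal I=\mathcal J=\{1,\dots,r\}.$$

The first $r$ rows and columns of $F$ vanish. Hence $C=W=X$ and $R=Y^\top$, the row skeleton is dominant, and $E=\gamma F$. Moreover,

$$
\tau^2=\gamma^2g\ell K\,(1+|\Xi|/s)\le3\gamma^2g\ell K. \tag{10}
$$

An estimate within $\varepsilon\tau^2$ determines $|\Xi|$ within $3\varepsilon s$. Lemma 4 therefore gives (8), once we verify incoherence.

*Incoherence.* By standard perturbation theory [19], the projectors onto the leading $r$ left and right singular vectors of $A$ are $P=P_X+O(\gamma)$ and $\tilde P=P_Y+O(\gamma)$ as $\gamma\to0$. Since $(I-P)X$ and $(I-\tilde P)Y$ are $O(\gamma)$,
$$T=(I-P)A(I-\tilde P)=\gamma T_0+O(\gamma^2),\qquad T_0=(I-P_X)F(I-P_Y).$$
The family is finite. It thus suffices to prove the required inequalities strictly for $P_X$, $P_Y$ and $T_0$, and then fix one small $\gamma$.

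We have $P_Y=YY^\top/(1+b/4)$. Its diagonal entries are at most $4/b\le8r/n$, and its columns have $\ell_1$-norm at most $2$. Next, $X^\top X\succeq(a/4)I$, so the first $r$ diagonal entries of $P_X$ are at most $4/a\le14r/m$. Every other nonzero row of $X$ occurs at least $a$ times, so its diagonal entry in $P_X$ is at most $1/a$.

By (9),
$$T_0=xy^\top-(I-P_X)M(I-P_Y),\qquad M=\frac{2\beta}{r'}S\sum_{c\le g}h_cd_c^\top .$$
Each column of $\Xi$ has at most one nonzero cell. So $M$ has $sw$ nonzero columns, each of squared norm at most
$$8\beta^2/r'\le16\beta^2/r\le32gz/r .$$
In particular, $\|M\|_F^2\le16gK/r\le16K$.

The columns of $(I-P_X)M$ are orthogonal to $x$, so $\|T_0\|_F^2\ge g\ell K$. The columns of $I-P_Y$ have $\ell_1$-norm at most $3$, so $\|T_0e_j\|^2\le g\ell+288gz/r$. Each row of $T_0$ has norm at most $\sqrt K+\|M\|_F\le5\sqrt K$. Consequently,
$$\frac{n\|T_0e_j\|^2}{\|T_0\|_F^2}\le2+0.48\mu<\mu,\qquad \frac{m\|T_0^\top e_i\|^2}{\|T_0\|_F^2}\le\frac{25}{0.3}<\mu .$$
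This proves incoherence of $A$ and $A^\top$. Together with (10), it also gives $\tau\le2\|T\|_F$ for small $\gamma$.

*Maximum volume.* Let $g=1$. An $r\times r$ minor of $X$ that uses $t\ge1$ rows outside $\mathcal I$ equals, up to sign, a $t\times t$ minor of those rows. It vanishes if $h_1$ occurs twice. Otherwise, Hadamard's inequality bounds its modulus by $2^{-t}\sqrt t\le1/2$. The corresponding bound for $Y$ is $2^{-t}$. So the $(\mathcal I,\mathcal J)$ minor of $XY^\top$ is one, and every other $r\times r$ minor has modulus at most $1/2$. The strict maximum persists for small $\gamma$. ∎

As $\gamma\to0$, the norms and leverage scores of all rows and columns of $A$ agree with those of $XY^\top$ up to a factor $1+O(\gamma)$. The lower bound therefore survives if the estimator is given all these numbers as prior information, to any fixed positive relative tolerance.

### 5.3 Many extra rows

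We next show that both terms of $Q$ are necessary.

**Theorem 6.** *Let $g=\lfloor m/3\rfloor$. There is a finite family of admissible instances with $\tau\le\sqrt5\,\|A-A_r\|_F$ on which every $\varepsilon$-accurate estimator obeys (8), with $L\gtrsim\min\{n,Q\}$.*

*Proof.* For $L\le n/3$, put $n_0=\lfloor n/(3r)\rfloor\ge n/(6r)$ and $w=\lfloor n/(3L)\rfloor\ge n/(6L)$. Pad the following matrix with zeros to size $m\times n$:

$$
A=\begin{pmatrix}\operatorname{diag}(\lambda_1,\dots,\lambda_{2r})\otimes\mathbf 1_{n_0}^\top/\sqrt{n_0}&0\\0&\sqrt\Xi\otimes\mathbf 1_w^\top/\sqrt w\end{pmatrix}.
$$

Here $\sqrt\Xi$ is taken entrywise, $\mathbf 1$ denotes a vector of ones, and $\lambda_1,\dots,\lambda_r>0$. Let $\mathcal I=\{1,\dots,r\}$, and let $\mathcal J$ contain one index from the support of each of these rows. Then $W$ is $I_r$ padded with zeros, so the row skeleton is dominant, and
$$\tau^2=\sum_{i>r}\lambda_i^2+|\Xi| .$$

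*The term $\mu/\varepsilon^2$.* Take $z=\lfloor\min\{n/3,\mu/12\}\rfloor$, $s=\min\{s_\varepsilon,\lfloor n/(3z)\rfloor\}$ and $L=sz$, and let $\Xi$ be zoned. Set $\lambda_i^2=3s$ for $i\le r$ and $\lambda_i=0$ otherwise.

The lower block has squared Frobenius norm at most $2s$, so $A_r=A_{\rm CUR}$. The column leverage scores are at most $1/n_0\le6r/n$, and
$$\|Te_j\|^2\le2/w\le12sz/n\le\mu\|T\|_F^2/n .$$
The instances are thus admissible. Since $\tau^2=|\Xi|\le2s$, Lemma 4 gives (8) with $L\gtrsim\min\{n,\mu/\varepsilon^2\}$.

*The term $\mu r\ln(1/\varepsilon)$.* Let $u\ge1$ be the largest integer with $16^{u-1}\le\min\{r,1/(10\varepsilon)\}$. Put $s=2^{u-1}$ and $L=\lfloor\min\{n/3,\mu ru/6\}\rfloor$. Then $(su)^2\le r$ and $g,L\ge16r$, so we may take $\Xi$ as in Lemma 5. Set $\lambda_i^2=u$ for $i\le r-s$ and $\lambda_i^2=us/(2r)$ otherwise.

The rows of $A$ have disjoint supports. The first $r-s$ rows and the $s$ needle rows have squared norm at least $u$, and all other rows have squared norm at most $u/2$. So $A_r$ consists of these $r$ rows. The column leverage scores are at most
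$$\max\{1/n_0,\,1/(uw)\}\le\mu r/n .$$
The matrix $T$ has $(r+s)n_0\ge n/6$ nonzero columns, all of the same norm. The instances are thus admissible.

We have $\|T\|_F^2\ge us/2$ and $\tau^2=us/2+|\Xi|\le5us/2$. Since $s\le1/(10\varepsilon)$, it follows that $\varepsilon\tau^2\le u/4$. As $|\Xi|$ is a multiple of $u$, an estimate within $\varepsilon\tau^2$ determines it exactly. Lemma 5 gives (8) with $L\gtrsim\min\{n,\mu ru\}$.

Finally, if $r\le1/\varepsilon$, then $r\ln(1/\varepsilon)\le\varepsilon^{-2}$ and the first family suffices. Otherwise $u\gtrsim\ln(1/\varepsilon)$, and we take the family with the larger $L$. ∎

### 5.4 Proofs of the main theorems

*Proof of Theorem 1.* Take $c_1=\theta/8$ and $c_2=10c_0$. The upper bounds follow from Theorems 3 and 4, or from reading every column. For $\rho\le c_1r$, apply Theorem 5 with $g=\max\{1,2\rho/\theta\}$, which satisfies $g\le r'$ and $g\asymp\rho+1$. For $\rho\le c_1m$, apply Theorem 6, noting that $\rho\le\theta\lfloor m/3\rfloor/2$. ∎

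*Proof of Theorem 2.* Theorem 5 with $g=r'$ gives the first term as a lower bound, and Theorem 6 gives the second. For the upper bound, if $n\ge\mu m/\varepsilon^2$, sample uniform entries as in Theorem 3. Otherwise, use Theorem 4 when $Q\le n$, at a cost of $O(rn+mQ)$ entries, and read the whole matrix when $Q>n$. ∎

## 6 Discussion

For admissible instances in the range (1), the uniform estimator of [14] is optimal up to a constant among all estimators that read only extra columns. The weak dependence on the number of rows and the rank seen in the experiments of [14] does not follow from incoherence, maximum volume and near-optimal error, even taken together. With $O(r)$ extra rows, the same kind of estimator needs a number of columns that is independent of both matrix dimensions.

These are worst-case bounds. We have not optimized the constants or tested Algorithm 1 numerically. Theorem 1 does not determine $q^*(\rho)$ inside the transition window $c_1r<\rho<c_2r$ or for $\rho>c_1m$, and its second range is nonempty only when $m/r$ exceeds an absolute constant. Taking the median of independent runs reduces the failure probability to $\delta$ at a cost factor $O(\log(1/\delta))$. We leave the optimal dependence on $\delta$ open.
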